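# Opportunistic Spectrum Access with Optimal Regret and Vanishing Collisions: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-powered secondary users (SUs) that share spectrum without a controller must find the good channels while avoiding collisions. The TSN algorithm of Kumar, Darak, Hanawal and Yadav has constant regret with probability $1-\delta$ for an unknown number of SUs. It needs lower bounds on the gaps and on the vacancy probabilities, and its collision bound grows with $\ln(1/\delta)$. In the same model, we remove both inputs and reduce the regret to the centralized optimum, including the leading constant. At the same time, the expected number of collisions over the whole run tends to zero. We then determine the price of avoiding collisions. As collisions vanish, the least possible product of regret and collisions tends to an explicit constant $\kappa$. Our algorithm attains $\kappa$ when tuned to the number of SUs, and attains at most $24\kappa$ without knowing that number. We also prove that some loss is unavoidable in the second case.

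## I. Introduction

In opportunistic spectrum access (OSA), $U$ secondary users transmit on those of $N$ licensed channels that the primary users (PUs) leave vacant. The vacancy probabilities $\mu_1>\dots>\mu_N$ are unknown. Without infrastructure, the SUs have no identities and no control channel, and they do not know $U$. Two costs matter. Regret measures lost throughput, and collisions measure energy spent on lost packets.

Kumar, Darak, Hanawal and Yadav [1] address both costs with *long sensing*, in which an SU checks for other SUs before transmitting. Their TSN algorithm is given a lower bound $\epsilon$ on consecutive gaps and a lower bound $\theta$ on $\mu_N$. Their Theorems 1 and 2 state that, with probability $1-\delta$,

$$
\text{regret}=O\!\left(\Big(\frac{U(N-U)}{\epsilon^2}+\frac{UN^2}{\theta}\Big)\ln\frac N\delta\right),\qquad
\text{collisions}=O\!\left(\frac U\theta\ln\frac N\delta\right).\tag{1}
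$$

Later algorithms reach the centralized regret, but they collide with probability bounded away from zero. We ask how small both costs can be at once. Put $S=\sum_{k=1}^N\mu_k$, $L_i=\sum_{k=i}^U\mu_k$ and $\Delta_k=\mu_U-\mu_k$. The answer involves two constants:

$$
\Gamma=\sum_{k>U}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_U)},\qquad
\kappa=\frac{W^2}{S},\quad\text{where } W=\sum_{i=1}^{U-1}\sqrt{\frac{U-i}{U-i+1}\,L_i}.\tag{2}
$$

Here $\mathrm{kl}$ is the Bernoulli divergence and $\Gamma$ is the classical centralized constant [2]. The constant $\kappa$ is new. Our contributions are as follows.

1. We give the LSN (Listening for Static Networks) algorithm, which needs none of $U,\epsilon,\theta$. Its finite regret bound replaces $U(N-U)/\epsilon^2$ by $\sum_{k>U}1/\Delta_k$ and has no factor $1/\theta$. Its expected number of collisions can be made arbitrarily small (Theorem 1).
2. We give the PSN (Pacing for Static Networks) algorithm. Without knowing $U$, it has regret $(\Gamma+o(1))\ln(1/\delta)$ and $o(1)$ collisions. When tuned to $U$, it has $(1+o(1))\gamma$ collisions for an additional regret of $(\kappa+o(1))/\gamma$. Without $U$, the product of these two terms is at most $24\kappa+o(1)$ (Theorem 2).
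3. We prove that no algorithm improves on $\kappa$, even with knowledge of $\mu$ and $U$ and with shared randomness (Theorem 3).
4. We prove that no algorithm attains $\kappa$ for every $U$ without being told $U$ (Theorem 4).

Section II reviews earlier work and Section III gives the model. Sections IV and V present and analyze the two algorithms. Section VI proves the lower bounds, and Section VII concludes.

## II. Literature Review

We discuss only the closest work; see [3] for a survey. Musical Chairs [4] obtains constant regret with high confidence from a known gap, and estimates $U$ from collisions. TSN [1] avoids that estimate by using long sensing. SIC-MMAB [5] exchanges statistics through deliberate collisions and reaches the centralized order of regret. DPE [6] reaches the constant $\Gamma$ with finitely many communication rounds in expectation. Huang, Combes and Trinh [7] remove the dependence on $\mu_N$ even without collision sensing. The algorithms of [4]–[7] do not use long sensing. Like TSN, they begin with random transmissions, so their collision probability does not vanish.

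Bubeck, Budzinski and Sellke [8] avoid all collisions with high probability. Their players have distinct identities and shared randomness, and their regret is $\tilde O(\sqrt T)$. Liu and Sellke [9] show that optimal dependence on the gap cannot hold for all gaps in that setting.

An inverse relation between delay and collisions is known for a single channel. Tay, Jamieson and Balakrishnan [10] optimize the choice of contention slot in carrier-sense access. Biswas, Chakraborty and Young [11] obtain a trade-off between makespan and collision cost. It is tight up to logarithms, for large collision costs, among algorithms in which all active packets send with equal probability. Related bounds for wakeup appear in [12], and [13] studies error exponents for anonymous symmetry breaking. To our knowledge, no earlier work determines the trade-off for regret on several unequal channels, or gives its exact constant over all anonymous algorithms.

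Several of our building blocks are borrowed. Registration is framed random access, close to the virtual musical chairs of [7]. Elimination follows [5], [14], with the wrap-around schedule of [15]. Verification combines the explore-then-verify idea of [16] with the single explorer of [6]. The main new elements are the admission schedules and the lower bounds.

## III. Network Model

There are $N\ge2$ channels and $U\le N$ SUs, all active from slot 1. Channel $k$ is vacant with probability $\mu_k$, independently across slots and channels. Channel states are common to all SUs, and sensing is perfect. We number the channels so that $1\ge\mu_1>\dots>\mu_N>0$ and call $1,\dots,U$ the *top* channels. The SUs share channel labels but do not know this order. They run the same algorithm with independent, identically distributed private seeds.

In each slot an SU selects a channel, observes whether it is vacant, and uses one of three modes.

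- **Short:** it transmits if the channel is vacant.
- **Long:** if the channel is vacant, it hears whether some SU is transmitting there in short mode, and transmits if none is.
- **Listen:** it senses as in long mode but does not transmit.

A sole transmitter earns reward 1 and receives an acknowledgment. Two or more transmitters on one channel collide.

The first two modes formalize the slot formats of [1, Fig. 2]. We take transmission after long sensing to be optional, which gives the third mode. Without this option, two SUs would collide in the first slot with probability bounded away from zero.

Let $B_t$ be the set of channels that would have exactly one transmitter in slot $t$ if vacant. The loss in that slot is $\rho_t=L_1-\sum_{k\in B_t}\mu_k\in[0,L_1]$. Table I lists the performance measures, in which $T=\infty$ is allowed.

**Table I. Notations and definitions**

| Notation | Definition |
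|---|---|
| $\mathcal R_T$ | Total loss $\sum_{t\le T}\rho_t$ |
| $R_T$ | Expected regret $\mathbb E\mathcal R_T$, as in [1] |
| $C_T$ | Expected number of collided transmissions up to $T$, as in [1] |
| $P_T$ | Probability of any collision up to $T$; note that $2P_T\le C_T$ |

We use the inequalities of Hoeffding, Chernoff and Pinsker, and the following result of [2]. If a centralized policy selects $U$ channels per slot and has $R_T=o(T^a)$ for all $a>0$ and all $\mu$, then $\liminf R_T/\ln T\ge\Gamma$. A controller can simulate the SUs, so this bound applies here. Its change-of-measure proof treats each horizon separately and therefore also covers policies that know $T$.

## IV. OSA with Vanishing Collisions

### A. LSN Algorithm

SUs that hop together see the same vacancies, so they can exchange bits without error. In successive *control slots*, all SUs cycle together through the $N$ channels. A control slot whose channel is vacant is a *tick*. To send 1, an SU uses short mode until the next tick, and otherwise it listens. At each tick every SU learns whether anyone sent, and a sender learns whether it was alone.

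**Algorithm 1 (LSN).** The inputs are $N$, $\delta$ and an integer $w\ge2N$. Run Registration$(w)$ and then Elimination$(\delta/2)$.

**Subroutine 1: Registration$(w)$.** The first round has window $w$, and later rounds have window $2N$.

1. Each unranked SU draws a uniform ticket from the window.
2. For each ticket value in turn, its holders send 1 in one tick.
3. If anyone sent, a confirmation tick follows. An acknowledged sender sends 1 again and takes the next free rank.
4. Stop after a round in which every sent ticket was confirmed.

At the end, all SUs have distinct ranks and know $U$.

**Subroutine 2: Elimination$(\delta)$.** Start with the active set $\mathcal K$ of all channels and with $V=U$. While $0<V<|\mathcal K|$, run phases $j=1,2,\dots$ as follows.

1. Put $\epsilon_j=2^{-j}$. Let $n_j$ be the least multiple of $V$ that is at least $\ln(8Nj^2/\delta)/(2\epsilon_j^2)$.
2. List each active channel $n_j$ times consecutively, and cut the list into $V$ equal segments. The SUs of ranks $1,\dots,V$ play one segment each, in parallel. The others occupy the accepted channels. All use short mode.
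3. In a fixed order, the sampling SUs broadcast their vacancy counts, using $\lceil\log_2(n_j+1)\rceil$ ticks per count.
4. Compute this phase's empirical means $\hat\mu_k$ on $\mathcal K$, with decreasing order statistics $\hat\mu_{(\cdot)}$. Accept $k$ if $\hat\mu_k>\hat\mu_{(V+1)}+2\epsilon_j$. Reject it if $\hat\mu_k<\hat\mu_{(V)}-2\epsilon_j$.
5. Remove these channels from $\mathcal K$ and subtract the number accepted from $V$.

Finally, the SUs lock by rank on the accepted channels, together with $\mathcal K$ if $V=|\mathcal K|$.

### B. Analysis of LSN Algorithm

In this subsection $c$ denotes a universal constant.

**Lemma 1.** *Condition on the past at the start of any control slot. With probability at least $1-e^{-x}$, the control slots up to the $m$-th next tick have total loss at most $N(2m+8x+N)$. Their expected loss is at most $N(2m+8+N)$.*

**Proof.** Whether a slot is a control slot is determined by the past. Hence the states seen in successive control slots are independent. Extend this sequence artificially if the algorithm stops using control slots.

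In $K=\lceil(2m+8x)/S\rceil$ cycles, the expected number of ticks is $KS\ge2m+8x$. By the Chernoff bound, fewer than $m$ occur with probability at most $e^{-KS/8}\le e^{-x}$. These cycles lose at most $KNL_1\le N(2m+8x+N)$, because $L_1\le S\le N$. Integrating the tail gives the expectation. ∎

**Lemma 2.** *Suppose Registration$(w)$ starts with $n$ unranked SUs. It causes at most $2n(n-1)/w$ collisions in expectation. With probability at least $1-\delta$, its loss is at most $4Nw+cN^2\ln(N/\delta)$. For fixed $N$, its expected loss is $O(w)$.*

**Proof.** Only equal tickets collide. A given SU collides in the first round with probability at most $(n-1)/w\le1/2$. In each later round it collides with conditional probability at most $1/2$. Summing the geometric series gives the collision bound.

More than $r$ rounds are needed with probability at most $N2^{-r}$. A round uses at most twice its window in ticks. Thus at most $2w+4N\lceil\log_2(2N/\delta)\rceil$ ticks are used, except with probability $\delta/2$. Apply Lemma 1 with $x=\ln(2/\delta)$. For the expectation, apply Lemma 1 to each round. ∎

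Let $Q=\lfloor\log_2(8/\Delta_{U+1})\rfloor$, with $Q=1$ if $U=N$.

**Lemma 3.** *Elimination$(\delta)$ never causes a collision. Put $\Lambda=\ln(8NQ^2/\delta)$. With probability at least $1-\delta$, it locks on the top channels after a loss of at most*

$$
128\sum_{k>U}\frac{\Lambda}{\Delta_k}+cN^2(\Lambda+Q^2+Q\ln N).
$$

**Proof.** Broadcasts are exact, so all SUs hold the same sets. A phase accepts at most $V$ channels and rejects at most $|\mathcal K|-V$ others, so $0\le V\le|\mathcal K|$ always holds. Each segment has length at least $n_j$. Simultaneous positions in different segments therefore hold different channels, and no collision occurs.

By Hoeffding's inequality, all estimates in all phases $j$ are within $\epsilon_j$ of their means, except with probability $\sum_j\delta/(4j^2)<\delta/2$. Assume this event. The order statistics are then also accurate to within $\epsilon_j$. By induction, only top channels are accepted and only other channels are rejected. Hence $\mathcal K$ contains exactly $V$ top channels.

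A top channel $i$ that survives phase $j$ has $\mu_i\le\mu_{U+1}+4\epsilon_j$. A surviving channel $k>U$ has $\mu_k\ge\mu_U-4\epsilon_j$. Consequently, if $i\le U<k$ are active in phase $j$, then

$$
\Delta_k\le8\epsilon_j,\qquad \mu_i-\mu_k\le16\epsilon_j.
$$

Both inequalities are trivial for $j=1$. In particular, there are at most $Q$ phases.

The sampling loss in phase $j$, with sums over active $i\le U<k$, is

$$
\frac{|\mathcal K|n_j}{V}\sum_i\mu_i-n_j\Big(\sum_i\mu_i+\sum_k\mu_k\Big)=\frac{n_j}{V}\sum_{i,k}(\mu_i-\mu_k).
$$

This charges at most $16\epsilon_jn_j\le8\Lambda2^j+16U2^{-j}$ to each active $k>U$. Summing over the phases with $2^j\le8/\Delta_k$ gives at most $128\Lambda/\Delta_k+16U$.

A phase broadcasts at most $|\mathcal K|+V\le2N$ counts. The total number of ticks is thus at most $cNQ(Q+\ln\Lambda+\ln N)$. Apply Lemma 1 with $x=\ln(2/\delta)$, and use $Q\ln\Lambda\le Q^2+\Lambda$. ∎

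**Theorem 1.** *Let $\delta\in(0,1)$, $w\ge2N$ and $\Lambda=\ln(16NQ^2/\delta)$. LSN has $C_\infty\le2U(U-1)/w$. With probability at least $1-\delta$, simultaneously for all $T$,*

$$
\mathcal R_T\le128\sum_{k>U}\frac{\Lambda}{\Delta_k}+4Nw+cN^2(\Lambda+Q^2+Q\ln N).
$$

The three terms are the costs of learning, of waiting for a ticket, and of coordination.

**Proof.** Apply Lemmas 2 and 3, each with confidence parameter $\delta/2$. After a correct lock the loss is zero. ∎

**Remark 1.** If consecutive gaps are at least $\epsilon$, the first term is $O(\Lambda\epsilon^{-1}\ln N)$. With $w=\lceil4N\ln(N/\delta)\rceil$, the second term is absorbed by the third. The collision bound then *decreases* with $\ln(1/\delta)$, whereas the bound in (1) increases.

## V. OSA on the Optimal Trade-off

Under LSN, everyone waits until registration ends, and only one channel is used for contention at a time. PSN lets ranked SUs transmit while the others contend on all channels.

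### A. PSN Algorithm

A *schedule* consists of a cap $J$ and rates $g_1,\dots,g_J$, which are functions of the sorted means. We use two schedules:

$$
\begin{aligned}
&\text{blind:}&&J=N,&&g_i=\sqrt{i\mu_i};\\
&\text{tuned to }U\ge2:&&J=U-1,&&g_i=\frac1W\sqrt{\frac{L_i}{(U-i)(U-i+1)}}.
\end{aligned}
$$

The blind schedule does not involve $U$. We write $\hat g_i$ for $g_i$ evaluated at sorted estimates, with $0/0=0$. In a *pilot of size $m$*, all SUs listen together to each channel $m$ times and so obtain identical estimates.

**Algorithm 2 (PSN).** The inputs are $N$, $\delta$, a patience $\tau\ge1$ and a schedule. Run Admission$(\tau)$ and then Verification$(\delta)$.

**Subroutine 3: Admission$(\tau)$.** Put $F=\lceil\sqrt\tau\rceil$ and run a pilot of size $F$. Then run frames until at least $J$ SUs are ranked or $\lceil\tau^{5/8}\rceil$ frames have passed. A frame has $F$ data slots followed by $N$ ticks. It has *stage $i$* if it starts with $i-1$ ranked SUs.

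1. In the data slots, the SU of rank $r$ uses long mode on the $r$-th best estimated channel.
2. Each unranked SU becomes a contender with probability $\lambda_i=\min\{1,NF\hat g_i/\tau\}$. A contender draws a uniform channel $k$ and a uniform data slot $s$.
3. The contender listens on $k$ before slot $s$. If it has heard no SU in this frame, it uses short mode on $k$ in slot $s$. It *wins* if acknowledged. In all other data slots, unranked SUs listen.
4. In the $k$-th tick, the winner of channel $k$, if there is one, sends 1. Winners take the next free ranks in this order.

After the frames, run Registration$(\max\{2N,F\})$.

**Subroutine 4: Verification$(\delta)$.** If $U=N$, lock by rank. Otherwise put $\ell=\ln(2/\delta)$ and $\eta=\ell^{-1/8}$, and run a new pilot of size $\lceil\sqrt\ell\rceil$. Its $U$ best channels are the *candidates*. Sampling below uses short mode.

1. If $\hat\mu_{(U)}-\hat\mu_{(U+1)}<6\eta$, go to step 5. Otherwise put $\nu=\hat\mu_{(U)}-3\eta$.
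2. The SU of rank $r$ samples the $r$-th candidate $n_0=\lceil\ell/(2\eta^2)\rceil$ times. Its test passes if the sample mean is at least $\nu+\eta$.
3. The SU of rank $U$ samples each non-candidate $k$ while the others stay in place. It takes $n_k=\lceil\ell/\mathrm{kl}(x_k,\nu)\rceil$ samples, where $x_k=\hat\mu_k+2\eta$. The test passes if the sample mean is at most $x_k$.
4. Each SU reports in its own tick whether its tests passed. If all passed, lock on the candidates and stop.
5. Run Elimination$(\delta/2)$.

### B. Analysis of PSN Algorithm

From here on, $\mu$, $N$ and $U$ are fixed, and asymptotic terms may depend on them. For either schedule, put $I=\min\{J,U\}$ and

$$
\alpha=\frac1S\sum_{i=1}^I\frac{L_i}{(U-i+1)g_i},\qquad \beta=\sum_{i=1}^I(U-i)g_i.
$$

**Lemma 4.** *As $\tau\to\infty$, Admission$(\tau)$ has expected loss at most $(\alpha+o(1))\tau$ and causes at most $(\beta+o(1))/\tau$ collisions in expectation.*

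**Proof.** The first short transmission on a channel in a frame is heard by all later contenders for that channel. Each channel therefore has at most one winner, and the ticks are collision-free. Ranked SUs use distinct channels and yield to contenders. So a collision in a frame requires two contenders with the same pair $(k,s)$.

The pilot loses $O(\sqrt\tau)$. All its estimates are accurate to within $\tau^{-1/8}$, except with probability at most $2Ne^{-2\tau^{1/4}}$. Given any pilot, the expected loss and collisions are bounded by a polynomial in $\tau$. The exceptional event thus contributes $o(1/\tau)$ to both.

Condition on an accurate pilot. For large $\tau$ its ranking is correct, and $\lambda_i=(1+o(1))NFg_i/\tau\to0$ uniformly over such pilots.

Consider a frame of stage $i\le I$, with $n=U-i+1$ unranked SUs. It has a winner whenever there is exactly one contender and that contender's slot is vacant. This has probability

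$$
\pi_i=n\lambda_i(1-\lambda_i)^{n-1}S/N=(1+o(1))\,nFg_iS/\tau.
$$

The expected number of stage-$i$ frames is therefore at most $1/\pi_i$.

All but at most $U$ data slots of such a frame lose exactly $L_i$. By Lemma 1, the frame's expected loss is at most $FL_i+O(1)$. Counting ordered pairs of contenders shows that its expected number of collisions is at most $n(n-1)\lambda_i^2S/(N^2F)$. Dividing by $\pi_i$, we bound the loss and the collisions of stage $i$ by

$$
(1+o(1))\frac{\tau L_i}{ng_iS}\qquad\text{and}\qquad(1+o(1))\frac{(n-1)g_i}{\tau}.
$$

Summing over $i$ gives the main terms. Frames run after all SUs are ranked lose only in their control slots, for a total of $O(\tau^{5/8})$.

Since $\pi_i=\Theta(\tau^{-1/2})$, a given stage $i\le I$ lasts at least $\tau^{5/8}/U$ frames with probability $e^{-\Omega(\tau^{1/8})}$. Outside these events, at least $I\ge U-1$ SUs are ranked when the frames end. By Lemma 2, the final registration then has no collision. It therefore adds $o(1/\tau)$ expected collisions and $O(\sqrt\tau)$ expected loss. ∎

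**Lemma 5.** *Verification$(\delta)$ never causes a collision. On an event $\mathcal G$ of probability at least $1-\delta$, it locks on the top channels. Its loss $Z$ satisfies $\mathbb E[Z\mathbf 1_{\mathcal G}]\le(\Gamma+o(1))\ln(1/\delta)$ as $\delta\to0$.*

**Proof.** Assume $U<N$. The SUs share the pilot and have distinct ranks, so they do not collide.

Suppose the candidates are wrong. Then some candidate $i$ and some non-candidate $k$ have $\mu_k>\mu_i$, so either $\mu_i\le\nu$ or $\mu_k>\nu$. Given the pilot, the corresponding test passes with probability at most $e^{-2n_0\eta^2}$ or $e^{-n_k\mathrm{kl}(x_k,\nu)}$. Both are at most $\delta/2$. Let $\mathcal G$ be the event that step 4 makes no wrong lock and that the conclusion of Lemma 3 holds if step 5 is reached. Then $\Pr(\mathcal G)\ge1-\delta$.

The pilot and the reports lose $O(\sqrt\ell)$ in expectation. The pilot is accurate to within $\eta$, except with probability at most $2Ne^{-2\ell^{1/4}}$. Since $\nu-x_k\ge\eta$, Pinsker's inequality gives $n_k\le n_0=O(\ell^{5/4})$. Sampling after an inaccurate pilot therefore contributes $o(1)$.

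For an accurate pilot and large $\ell$, the ranking is correct and step 2 is reached. That step loses nothing. Step 3 loses

$$
\sum_{k>U}\Delta_kn_k\le\sum_{k>U}\Delta_k\left(\frac{\ell}{\mathrm{kl}(\mu_k+3\eta,\mu_U-4\eta)}+1\right)=(\Gamma+o(1))\ell.
$$

Moreover, each true mean lies at least $\eta$ on the passing side of its threshold. A candidate's test fails with probability at most $e^{-\ell}$, and any other test fails with probability at most $e^{-2n_k\eta^2}$. Here $n_k\ge\ell/\ln(1/(3\eta))$, because $\mathrm{kl}(x_k,\nu)\le\mathrm{kl}(0,\nu)$ and $\nu\le1-3\eta$.

Step 5 is thus reached with probability $e^{-\Omega(\ell^{1/4})}$. On $\mathcal G$ it loses $O(\ell)$, so it contributes $o(1)$. ∎

**Lemma 6.** *Let $U\ge2$. The tuned schedule has $\alpha=\kappa$ and $\beta=1$. The blind schedule has $\alpha\beta\le24\kappa$.*

**Proof.** The first claim follows by substitution. For the second, put $a_k=\sqrt{\mu_k}$ and $G=\sum_{k\le U}\sqrt k\,a_k$. Clearly $\beta\le(U-1)G$. Since $a$ is decreasing,

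$$
S\alpha\le\sum_{i=1}^U\sum_{k=i}^U\frac{a_k}{(U-i+1)\sqrt i}\le\frac{3G}{U}.
$$

To check the last inequality, note that both of its sides are linear in $a$. The vector $(a_1,\dots,a_U)$ is a nonnegative combination of the vectors $\mathbf 1\{k\le m\}$ with $m\le U$. For such a vector,

$$
\sum_{i\le m}\frac{m-i+1}{(U-i+1)\sqrt i}\le\frac{2m^{3/2}}{U}\le\frac3U\sum_{k\le m}\sqrt k.
$$

Next, $\frac1{k(k+1)^2}\le\frac1{2k^2}-\frac1{2(k+1)^2}$. Telescoping and Cauchy–Schwarz give

$$
\sqrt{L_i}\ge\sqrt2\,i\sum_{k=i}^U\frac{a_k}{\sqrt k\,(k+1)}.
$$

Summing over $i\le U$ yields $\sum_{i\le U}\sqrt{L_i}\ge G/\sqrt2$. As $L_U$ is the smallest of the $L_i$,

$$
W\ge\frac1{\sqrt2}\sum_{i<U}\sqrt{L_i}\ge\frac{U-1}{2U}\,G.
$$

Hence $\alpha\beta\le\frac{3(U-1)G^2}{US}\le\frac{12U}{U-1}\kappa\le24\kappa$. ∎

**Theorem 2.** *On an event $\mathcal G$ of probability at least $1-\delta$, PSN locks on the top channels. As $\delta\to0$ and $\tau\to\infty$ at any relative rate,*

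$$
\mathbb E[\mathcal R_\infty\mathbf 1_{\mathcal G}]\le(\Gamma+o(1))\ln\frac1\delta+(\alpha+o(1))\tau,\qquad C_\infty\le\frac{\beta+o(1)}{\tau}.
$$

*For $U\ge2$, the tuned schedule has $(\alpha,\beta)=(\kappa,1)$. The blind schedule, which does not use $U$, has $\alpha\beta\le24\kappa$.*

The first regret term is the centralized cost of learning. The second is the cost of distinguishing identical SUs with few collisions.

**Proof.** Add the bounds of Lemmas 4 and 5, noting that the law of Verification does not depend on $\tau$. Lemma 6 gives the constants. ∎

**Remark 2.** Always $R_T\le\mathbb E[\mathcal R_\infty\mathbf 1_{\mathcal G}]+U\delta T$. Take $\delta=1/T$ and any $\tau\to\infty$ with $\tau=o(\ln T)$. Blind PSN then has $R_T\le(\Gamma+o(1))\ln T$, and with probability $1-O(1/\tau)$ no collision ever occurs.

For illustration, take the statistics $\mu=(0.8,0.7,\dots,0.1)$ used in [1], with $U=4$. The formulas give $\Gamma\approx10.04$ and $\kappa\approx2.90$. The blind schedule has $\alpha\beta\approx3.55$, which is about $1.22\kappa$.

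## VI. Limits of Distributed OSA

Each SU must risk a collision when it first makes itself heard, and delaying that moment loses throughput. The difficulty is that an SU might earn reward, or break symmetry, through long-mode transmissions that nobody hears. The proof below accounts for these as well.

**Theorem 3.** *Let $2\le U\le N$. There is a constant $c=c(\mu,U)$ such that every algorithm and every horizon $T$ satisfy*

$$
C_TR_T\ge2P_TR_T\ge\kappa-c\left(P_T^{1/4}+\frac{R_T}{T}+\frac1{\sqrt T}\right).
$$

*This holds even if the SUs know $\mu$, $U$ and $T$ and share a random seed.*

**Proof.** Write $p=P_T$ and $R=R_T$. We may assume $pR\le\kappa$. Put $H=\min\{T,\lceil p^{-5/4}\rceil\}$, with $H=T$ if $p=0$. The value of $c$ may change from line to line.

**An auxiliary run.** Use the same seeds and channel states, but acknowledge every long-mode transmission, even if it collides. The two runs have the same actions up to and including the first collision. So the auxiliary run also has collision probability $p$, and its losses satisfy

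$$
\mathbb E\sum_{t\le H}\rho_t\le R+UHp.\tag{3}
$$

We work in this run from now on. Call an SU *hidden* at slot $t$ if it has not transmitted in short mode before $t$. Let $\mathcal F_t$ be generated by:

- the shared seed and the channel states before $t$;
- the list of short transmissions before $t$, each with its SU, slot and channel;
- the private seeds of the SUs that are not hidden.

Given $\mathcal F_t$, the actions of the non-hidden SUs in slot $t$ are determined, and the actions of the hidden SUs are i.i.d. To see this, fix the shared seed, the channel states and a possible list. An SU's observations depend on the other SUs only through that list. By induction on slots, the list occurs exactly when each SU, run separately against the other SUs' entries, produces its own entries. This is a product event in the private seeds. Hidden SUs have no entries, so they have the same factor and the same map from seed to action.

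Let $n$ be the number of hidden SUs at slot $t$, and put $i=i_t=U-n+1$. Let $q_k$ and $r_k$ be the conditional probabilities that a given hidden SU selects channel $k$ in short and long mode, respectively. Redefine $r_k=0$ if a non-hidden SU selects $k$ in short mode.

Let $\zeta$ be the first slot in which two hidden SUs collide in short mode, or after which at most one SU is hidden, capped at $H$. Then $\{t\le\zeta\}\in\mathcal F_t$, and $n\ge2$ on this event. Put

$$
D=\mathbb E\sum_{t\le\zeta}L_{i_t}.
$$

**Waiting costs regret.** The non-hidden SUs serve at most $i-1$ channels. Therefore

$$
\mathbb E[\rho_t\mid\mathcal F_t]\ge L_i-n\sum_k\mu_kq_k-n\sum_k\mu_kr_k.
$$

The first subtracted term counts first short transmissions, so its expected total is at most $U$.

For the second, fix two hidden SUs. With conditional probability $\sum_k\mu_kr_k^2$, both use long mode on the same vacant channel with no non-hidden short transmitter. Then either they collide or a third SU makes its first short transmission. The expected number of such slots up to $H$ is at most $Hp+U$. By Cauchy–Schwarz,

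$$
\mathbb E\sum_{t\le\zeta}\sum_k\mu_kr_k\le\sqrt{HS(Hp+U)}.
$$

Together with (3), this gives

$$
D\le\mathbb E\sum_{t\le\zeta}\rho_t+c(H\sqrt p+\sqrt H)\le R+c(H\sqrt p+\sqrt H).\tag{4}
$$

**Progress costs collisions.** Let $b_t$ be the conditional probability that two hidden SUs collide in short mode in slot $t$. Such a collision occurs in at most one slot up to $\zeta$, so $\mathbb E\sum_{t\le\zeta}b_t\le p$.

Put $x=\sum_kq_k$. The conditional probability that exactly one hidden SU chooses short mode, and finds its channel vacant, is

$$
s_t=n(1-x)^{n-1}\sum_k\mu_kq_k.
$$

Considering the case of exactly two short-mode choices, and applying Cauchy–Schwarz, we get

$$
b_t\ge\binom n2(1-x)^{n-2}\sum_k\mu_kq_k^2\ge\frac{n-1}{2nS}\,s_t^2.\tag{5}
$$

Also $b_t\ge\sum_k\mu_kq_k^2\ge\mu_Nx^2/N$. Thus two or more hidden SUs choose short mode with conditional probability at most $\binom n2x^2\le cb_t$.

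Define

$$
v_j=\sqrt{\frac{(U-j)L_j}{(U-j+1)S}},\qquad \Phi_t=\sum_{j=i_t}^{U-1}v_j,
$$

so that $\Phi_1=\sqrt\kappa$. For $t\le\zeta$, inequality (5) gives

$$
\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t]\le v_is_t+cb_t\le\sqrt{2b_tL_i}+cb_t.
$$

Summing and applying Cauchy–Schwarz once more,

$$
\sqrt\kappa-\mathbb E\Phi_{\zeta+1}\le\sqrt{2pD}+cp.
$$

We have $\Phi_{\zeta+1}=0$ unless a collision occurred or $\zeta=H$. Since $D\ge\mu_U\mathbb E\zeta$, the latter has probability at most $D/(\mu_UH)$. Hence

$$
\sqrt\kappa\le\sqrt{2pD}+c(p+D/H).\tag{6}
$$

**Combining the bounds.** Let $\varepsilon=p^{1/4}+R/T+T^{-1/2}$. By (4), the choice of $H$ and the assumption $pR\le\kappa$, we have $D/H\le c\varepsilon$ and $2pD\le2pR+cp^{1/4}$. Inequality (6) now gives $2pD\ge\kappa-c\varepsilon$, and the theorem follows. ∎

**Corollary 1.** *Let $U\ge2$.*

*(a) Suppose $\gamma_T\to0$ and $T\gamma_T\to\infty$. Every algorithm with $C_T\le\gamma_T$ has $R_T\ge(\kappa-o(1))/\gamma_T$. Tuned PSN achieves*

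$$
C_T\le(1+o(1))\gamma_T,\qquad R_T\le(\Gamma+o(1))\ln T+\frac{\kappa+o(1)}{\gamma_T}.
$$

*(b) Suppose an algorithm has $\mathbb E[\mathcal R_\infty\mathbf 1_{\mathcal G}]\le B$ for some event with $\Pr(\mathcal G)\ge1-\delta$. As $\delta\to0$ and $C_\infty\to0$, we have $BC_\infty\ge\kappa-o(1)$. Tuned PSN attains $\kappa$ when $\ln(1/\delta)=o(\tau)$.*

**Proof.** In (a), if $R_T\le\kappa/\gamma_T$, then $R_T/T\to0$ and Theorem 3 gives the lower bound. For the upper bound, use Theorem 2 with $\delta=1/T$ and $\tau=1/\gamma_T$.

In (b), take $T=\lceil(B+1)/\sqrt\delta\rceil$. Then $R_T\le B+U\delta T=(1+o(1))B+o(1)$ and $R_T/T\to0$. Apply Theorem 3 for the lower bound and Theorem 2 for attainment. ∎

In particular, no algorithm with $O(\ln T)$ regret has $o(1/\ln T)$ collisions. By Remark 2, blind PSN comes arbitrarily close to that rate while keeping the constant $\Gamma$. The last theorem shows that the factor 24 cannot be replaced by 1.

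**Theorem 4.** *Let $N\ge3$, and consider a sequence of horizons and of algorithms that are not told $U$. Suppose that with two SUs, $P_T\to0$, $R_T/T\to0$ and $2P_TR_T\to\kappa$. Then with three SUs, $P_TR_T\to\infty$.*

**Proof.** Write $p,R$ for the quantities with two SUs and $p',R'$ for those with three. Use the auxiliary run and the notation of the preceding proof, with $U=2$. Here $R\to\infty$, $H/R\to\infty$ and $H\sqrt p+\sqrt H=o(R)$.

That proof gives $2pD\ge\kappa-o(1)$, so $D\ge(1-o(1))R$. By (3) and (4),

$$
\mathbb E\sum_{\zeta<t\le H}\rho_t=o(R).\tag{7}
$$

Also $\mathbb E\zeta=O(R)$, and both SUs choose short mode together in some slot $t\le\zeta$ with probability $O(p)$. So with probability $1-o(1)$, we have $\zeta\le H/2$ and exactly one SU transmits in short mode at $\zeta$.

Fix $a>0$ and put $h=\lceil aR\rceil$. On the event just described, let $\sigma$ be the time from $\zeta$ to the other SU's next transmission, capped at $h$. Off this event put $\sigma=0$. That SU transmits at most once in these slots, so their expected loss is at least $\mu_2\mathbb E\sigma-1$. By (7), $\mathbb E\sigma=o(R)$. It therefore transmits within $h$ slots with probability $1-o(1)$.

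Now fix the channel states, the shared seed and the seed of SU 1. Let $t_1$ be the slot of SU 1's first short transmission when it runs alone. Call a second seed *prompt* if $t_1\le H/2$ and, in the two-SU auxiliary run, its SU stays hidden through slot $t_1$ and transmits in the next $h$ slots. By symmetry, a random seed is prompt with overall probability at least $1/2-o(1)$.

The first such transmission has at most $2Nh$ possible triples of slot, channel and mode. Suppose SUs 2 and 3 have prompt seeds with the same triple. Neither is audible before that slot, so in the three-SU auxiliary run both behave as before and collide. Their seeds are independent, and Cauchy–Schwarz gives

$$
p'\ge\frac{1/4-o(1)}{2Nh}.
$$

Since $a$ is arbitrary, $p'R\to\infty$.

It remains to show that $R'=\Omega(R)$. Let $y$ be the probability that an SU running alone transmits within the first $h$ slots. Two SUs with the same first transmission collide, so the same count gives $p\ge y^2/(2Nh)$. As $pR$ is bounded, a small fixed $a$ ensures $y\le1/6$ eventually. Three SUs then all stay silent for $h$ slots with probability at least $1/2$. Stopping at the first transmission or at slot $h$ gives $R'\ge\mu_1h/2-3$. Hence $p'R'\to\infty$. ∎

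## VII. Conclusions and Future Works

With long sensing, anonymous SUs can match the centralized regret while the probability of any collision tends to zero. The exact asymptotic price of avoiding collisions is the constant $\kappa$ in (2). Not knowing the number of SUs costs at most a universal factor, and that cost cannot be removed entirely.

The sharp constants are asymptotic for fixed channel statistics, whereas Theorem 1 holds for all parameter values. Three questions remain open. The first is the best factor for unknown $U$. The second concerns collision budgets of order $1/\ln T$, where the two regret terms are comparable and our bounds for known $U$ may differ by a factor of two. The third is the corresponding trade-off when SUs enter and leave, which we have not treated.
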